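# Near-Optimal Task Throughput with Network-Independent Buffers under Independent Random Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—A root node distributes equal-sized independent tasks over a network of heterogeneous computers. The best steady-state throughput is the value of a flow problem, but tasks are indivisible, service times fluctuate, and buffers are finite. Hong and Prasanna left open how the required buffer space depends on the topology. We show that it need not depend on the topology at all. We assume instantaneous control messages between neighbors and independent service attempts, each lasting at most $\theta$ mean task times. A local protocol with $O(\theta/\varepsilon)$ buffer places per node, besides the tasks in service, then realizes in expectation a $1-\varepsilon$ fraction of any feasible flow on any network. It needs no other knowledge of the service distributions, and the flow may change arbitrarily often, independently of the execution. The buffer bound has optimal order for $\theta\ge2$. For memoryless service, the optimal order is $1/\varepsilon$. The usual rule, which forwards a task whenever the receiver has room, has no such guarantee. With memoryless service on acyclic networks, it attains a quarter of the flow with buffers of size one, but can attain an arbitrarily small fraction with buffers of any larger fixed size.

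**Index Terms**—Task allocation, finite buffers, network flow, decentralized protocol, product form, throughput.

## 1 INTRODUCTION

Large collections of independent tasks are commonly scheduled by assigning a rate to every link and processor. Hong and Prasanna [7] showed that the best rates solve a network flow problem, and they gave a decentralized algorithm that updates these rates when the system changes.

Rates must then be turned into movements of whole tasks. The protocol in [7] sends at the assigned rate whenever the sender has a task and the receiver's buffer is below a threshold. In simulations with up to 80 nodes, five to ten buffer places were usually enough. The authors believed that the requirement is governed by the topology, but could not identify the relation.

This question decides whether the flow value is a realistic target in a large system. An empty buffer stops the links behind it, and a full buffer stops the links that feed it. Such interruptions propagate, and a small loss at every node could add up to nearly the whole throughput.

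In this paper, we answer the question for independent service times and negligible control latency. Let $U$ be the buffer size. Let $\theta\ge1$ bound the length of one service attempt in units of the mean time per task, and put $\theta=0$ for memoryless service.

1. **One buffer size serves all networks** (Theorem 2). A local protocol realizes, in expectation, at least a fraction $1-48(\theta+1)/U$ of any feasible flow. This fraction does not involve the number of nodes, the degrees, the path lengths, or the ratios between capacities. Changes of the flow cause no further loss if they do not depend on the random execution. The protocol may run attempts on dummy data and may repeat a successful attempt.
2. **The order of the loss is optimal** (Theorem 3). For memoryless service, and for $2\le\theta\le U$, every protocol loses a fraction $\Omega((\theta+1)/U)$ on some system.
3. **The threshold rule does depend on the topology** (Theorem 4). With memoryless service and $U=1$, it realizes at least a quarter of every acyclic flow. For every $U\ge2$, its worst-case fraction over acyclic networks is zero. Enlarging all buffers can therefore reduce its throughput by an unbounded factor.

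Section 2 reviews earlier work, and Section 3 defines the model. Section 4 constructs the rate table used by the protocol of Section 5. Section 6 presents the two negative results, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 RELATED WORK

Steady-state allocation on general graphs is formulated as a linear program in [2] and as a network flow in [7]. The buffer requirements of autonomous protocols are studied by simulation in [7] and, for trees, in [9].

Local balancing algorithms [1] move work along differences in queue length, so their queues grow with the length of the routes. The closest finite-buffer guarantees are those of Giaccone, Leonardi, and Shah [6] and of Le, Modiano, and Shroff [11]. These allow several flows and scheduling constraints, which we do not consider. Their explicit buffer bounds for a $1-\varepsilon$ fraction of capacity grow with the route length or the number of nodes.

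Bounds independent of size are known for particular structures. Examples are long tandems [13], certain fork-join networks [18], and wireless networks in which a constant factor of throughput may be lost [8]. Approximations for acyclic erasure networks are given in [17]. We know of no published protocol that attains $1-\varepsilon$ on every topology, under random service, with buffers independent of the network.

Our construction uses the theory of interacting particle systems. Simple exclusion with balanced rates has invariant product measures [12], and the bound of one quarter is a short consequence. Cocozza-Thivent [4] found the corresponding conditions for jump rates that depend on the occupancies at both ends of an edge. Identity (2) below is this criterion, in the form given by Fajfrová, Gobron, and Saada [5], who also design rates for a prescribed measure. Product forms that are insensitive to service distributions are known for processor-sharing networks [3], and a simulated product-form network is used to control a real one in [16].

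We add a solution of the criterion with finite support whose mean rate is within $O(1/U)$ of its largest rate. We also give a pacing rule that preserves this solution for arbitrary bounded attempts. The counterexample of Theorem 4 is related to the observation that driven particle systems in contact need not share a chemical potential [15].

## 3 SYSTEM MODEL

The system is a directed graph $G(V,E)$ without loops. The root $s$ has an unlimited supply of tasks and no incoming links. Every other node has a buffer for $U\ge1$ tasks. As in [7], the processor of $u$ is represented by an edge $(u,t)$ to an added sink $t$. Links and processors are both called *resources*.

A *rate assignment* $f$ gives each resource $e$ a rate $f_e\ge0$. Let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the total rates on the links entering and leaving $u$. The assignment is *feasible* if

1. $f_e\le c_e$ for $e\in E$,
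2. $\mathrm{in}(u)\le c_u^{in}$ and $\mathrm{out}(u)\le c_u^{out}$ for $u\in V$,
3. $f_{ut}+\alpha_u\,\mathrm{in}(u)+\beta_u\,\mathrm{out}(u)\le w_u$ for $u\in V$.

All parameters are nonnegative. Taking $\alpha_u=\beta_u=0$ gives the constraints of the Base Problem in [7]. Positive values describe the cost of overlapping communication with computation [7, Section 8].

The *excess* at $u\ne s$ is $\mathrm{ex}(u)=\mathrm{in}(u)-\mathrm{out}(u)-f_{ut}$. The *value* of $f$ is $|f|=\mathrm{out}(s)+f_{st}$. A *flow* is an assignment with zero excesses, and $\mathrm{OPT}$ is the largest value of a feasible flow.

A protocol chooses the rates at which the resources run. These rates must be feasible at every instant. Neighbors exchange control messages without delay. We consider two models of service.

**Attempt Model** ($\theta\ge1$). A resource $e$ performs a sequence of attempts. Each attempt has a size $Z\in(0,\theta]$ and an outcome $\sigma$, which is success or failure. The pairs $(Z,\sigma)$ have an arbitrary law $P_e$. They are independent across attempts and resources and are not revealed in advance.

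While the resource runs at rate $r$, the *age* of its attempt grows at rate $r$. The attempt ends when its age reaches $Z$. It may be slowed or paused, but not aborted. The unit of work is chosen so that
$$\mathbb E Z=\Pr(\text{success})=:q_e .$$
Thus rate $r$ yields $r$ successes per unit time in the long run.

Each resource has one *slot* for the task in service, and passing this task on requires a successful attempt. A protocol may discard a result and try again. It may also run attempts on dummy data while the slot is empty.

Deterministic service is the case $Z=\theta=1$. The model also covers bounded random service times, lossy links, and fixed timeouts followed by independent retries.

**Memoryless Model** ($\theta=0$). A resource $(u,v)$ running at rate $r$ produces events with Poisson intensity $r$, independently of the other resources. At an event, one task may pass from $u$ to $v$. There are no slots.

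For fixed capacities, no protocol has long-run throughput above $\mathrm{OPT}$ in either model. Indeed, time averages of feasible rates are feasible, and bounded storage forces conservation. We study the following problem.

**Buffer Problem:** Given $\theta$ and $\varepsilon$, find the least $U$ for which every system admits a protocol with expected long-run throughput at least $(1-\varepsilon)\mathrm{OPT}$.

## 4 PRODUCT-FORM REPRESENTATION FOR THE TASK BUFFERS

The protocol multiplies the rate of each resource by a factor that depends on two counters, one at each end. We want the counters to remain independent on every network. We also want the largest factor to be close to the average one, because capacity must be reserved for the largest. Put
$$\kappa=\max\left\{\frac1{4(\theta+1)},\;1-\frac{48(\theta+1)}U\right\}.$$

**Theorem 1.** *For every $U\ge1$ and $\theta\ge0$, there are an integer $1\le K\le U$, a positive probability vector $\mu$ on $\{0,\dots,K\}$, real numbers $g_i$, and numbers $b(i,j)\ge0$ with the following properties. Write $J(i,j)=\mu_i\mu_jb(i,j)$, with $J=0$ outside $\{0,\dots,K\}^2$. Then, for $0\le i,j\le K$,*
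$$b(0,j)=b(i,K)=0,\tag{1}$$
$$J(i,j)-J(i+1,j-1)=(g_i-g_j)\mu_i\mu_j,\tag{2}$$
$$\sum_{i,j}J(i,j)=1,\qquad\sum_i\mu_ig_i=0,\tag{3}$$
$$b(i,j)+\theta|g_i-g_j|\le1/\kappa.\tag{4}$$

**Proof.** Take integers $m\ge1$ and $K\ge2m-1$. Let $\varphi$ be a positive probability vector on $\{0,\dots,K-m\}$, extended by zero. Define
$$\mu_i=\frac{\varphi(i-m)+\varphi(i)}2,\qquad g_i=\frac{\varphi(i-m)-\varphi(i)}{m\mu_i},$$
$$J(i,j)=\frac1m\sum_{k=1}^m\varphi(i-k)\,\varphi(j-m+k).$$
Then $\mu$ is positive on $\{0,\dots,K\}$, and (1) and (3) are immediate. The left side of (2) telescopes to
$$\frac{\varphi(i-m)\varphi(j)-\varphi(i)\varphi(j-m)}m,$$
which equals the right side. It remains to choose $K$, $m$, and $\varphi$ so that (4) holds.

If $\kappa=1/(4(\theta+1))$, take $K=m=1$. Then $b(1,0)=4$, $g_0=-2$, and $g_1=2$, so (4) holds.

Otherwise $U>48(\theta+1)$. Take
$$K=U,\qquad m=\left\lceil\sqrt{(\theta+1)U}\right\rceil,\qquad\lambda=\frac{\pi}{U-m+2},\qquad x=\lambda m.$$
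Since $\sqrt{48}<\sqrt{(\theta+1)U}<U/\sqrt{48}$, we have $U\ge2m-1$ and
$$x^2\le\pi^2\left(\frac{\sqrt{48}+1}{\sqrt{48}-1}\right)^2\frac{\theta+1}U\le\frac{18(\theta+1)}U<1.\tag{5}$$
Let $\omega(y)=\sin(\lambda(y+1))$ on $[-1,U-m+1]$, and let $\omega=0$ elsewhere. Choose $\varphi$ proportional to $\omega^4$.

For real $y$ and $a\in[0,1]$, we claim that
$$\omega(y+am)\le\frac{x}{\sin x}\big((1-a)\omega(y)+a\,\omega(y+m)\big).\tag{6}$$
We may assume that the left side is positive. The function $\tilde\omega(y)=\sin(\lambda(y+1))$ satisfies
$$\tilde\omega(y+am)\sin x=\tilde\omega(y)\sin((1-a)x)+\tilde\omega(y+m)\sin(ax).$$
Both $y$ and $y+m$ lie within $m<\pi/\lambda$ of the support of $\omega$, so $\tilde\omega\le\omega$ at these points. Substituting $\omega$ and then using $\sin z\le z$ gives (6).

Fix $i\in\{0,\dots,U\}$. By homogeneity, we may write the values $\omega(i-m)$ and $\omega(i)$ as $1-d$ and $1+d$ in some order, where $0\le d\le1$. The half-sum and half-difference of their fourth powers are
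$$M=1+6d^2+d^4,\qquad H=4d+4d^3.$$
Put $y_i=H/M=m|g_i|/2$. Let $\ell$ be the linear function on $[0,1]$ joining the two values. Then
$$\int_0^1\ell^8=1+\tfrac{28}3d^2+14d^4+4d^6+\tfrac19d^8\le1+\tfrac{28}3d^2+\tfrac{98}3d^4+\tfrac{28}3d^6+d^8=M^2-\tfrac16H^2.$$
The function $\ell^8$ is monotone, and its end values differ by $4MH$. Its left and right Riemann sums with $m$ points therefore exceed its integral by at most $4MH/m$. Put $\Lambda=(x/\sin x)^8\ge1$. By (6), for both $I=\{i-m,\dots,i-1\}$ and $I=\{i-m+1,\dots,i\}$,
$$\frac1m\sum_{l\in I}\frac{\varphi(l)^2}{\mu_i^2}\le\Lambda\left(1-\frac{y_i^2}6+\frac{4y_i}m\right).$$

Each term of $b(i,j)$ is a product of $\varphi(i-k)/\mu_i$ and $\varphi(j-m+k)/\mu_j$. Bound it by half the sum of their squares. Since $|g_i-g_j|\le2(y_i+y_j)/m$, we obtain
$$b(i,j)+\theta|g_i-g_j|\le\Lambda\left(1-\frac{y_i^2+y_j^2}{12}+\frac{2(\theta+1)(y_i+y_j)}m\right)\le\Lambda\left(1+\frac{24(\theta+1)^2}{m^2}\right).$$
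By (5), $1/\Lambda\ge1-4x^2/3\ge1-24(\theta+1)/U$. Also $m^2\ge(\theta+1)U$. The reciprocal of the last bound is thus at least $1-48(\theta+1)/U$. □

The root and the sink have no counter, and we give them the symbol $*$. Set $\mu_*=1$, $g_*=0$, and $*\pm1=*$. Define $b(i,*)$, $b(*,j)$, and $b(*,*)$ by averaging each starred argument against $\mu$. Summing (2) and averaging (4), with the help of (1) and (3), shows that both remain true for starred arguments. For each type of resource, the values of $J$ still sum to one.

## 5 DECENTRALIZED ADAPTIVE TASK ALLOCATION PROTOCOL

### 5.1 The Protocol

The *Balanced Pacing* (BP) protocol takes a feasible assignment $f$ as input. The assignment may change over time and need not be a flow.

Each node $u\ne s$ keeps a counter $\eta_u\in\{0,\dots,K\}$, and $\eta_s=\eta_t=*$. Node $u$ also simulates two fictitious resources:

- a *drain* from $u$ to $*$, with assigned rate $\mathrm{ex}(u)^+$;
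- a *spring* from $*$ to $u$, with assigned rate $\mathrm{ex}(u)^-$.

Here $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Fictitious resources change counters but move no tasks. In the Attempt Model, their attempts have size one and always succeed.

For a resource $e$ with counter $i$ at its tail and $j$ at its head, put $\Delta_e=g_i-g_j$. With the fictitious resources included, the assigned rates balance at every node that has a counter. Hence, for all counter values,
$$\sum_ef_e\Delta_e=0.\tag{7}$$

In the Attempt Model, the protocol is as follows.

1. **Initialization.** Buffers and slots are empty. The counters are drawn independently from $\mu$. Each resource draws $z$ uniformly from $[0,\theta]$ and starts a dummy attempt. If the attempt is still running at age $z$, it is paused there. Otherwise the resource repeats this step with a new $z$. Initialization is performed once, and time is measured from its end.

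2. **Pace.** At age $z$, resource $e$ runs at rate $\kappa f_e\,\rho(i,j,z)$, where
$$\rho(i,j,z)=b(i,j)+z\Delta_e^++(\theta-z)\Delta_e^-.$$

3. **Commit.** A successful attempt ending at age $z$ is *committed* with probability $b(i,j)/\rho(i,j,z)$, where $0/0=0$. A commit replaces $(i,j)$ by $(i-1,j+1)$. A new attempt begins whenever one ends.

4. **Move.** A commit of a real resource $(u,v)$ causes two moves, first from its slot to $v$ and then from $u$ to its slot. A move carries a task if its origin has one and its destination has room. Otherwise it carries nothing.

In the Memoryless Model, only the counters are initialized. Resource $e$ runs at rate $\kappa f_eb(i,j)$, every event is a commit, and a commit of a real resource causes one move from $u$ to $v$.

By (1), the counters stay in range. By (4), no resource runs faster than $f_e$, so the running rates are feasible. No buffer overflows and no task is dropped.

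**Theorem 2.** *Consider any system in either service model. Let $f(\tau)$ be feasible for the capacities at time $\tau$. Suppose that $f$ is piecewise constant, has finitely many changes in bounded intervals, and does not depend on the random execution. The number $N(T)$ of tasks completed by BP by time $T$ satisfies*
$$\mathbb E N(T)\ge\kappa\int_0^T\Big(|f(\tau)|-\sum_{u\ne s}\mathrm{ex}_\tau(u)^+\Big)d\tau-S,$$
*where $S=(U+1)|V|+|E|$ bounds the total storage.*

The proof is given in Appendix A.

For a fixed optimal flow, the expected long-run throughput is at least $\kappa\,\mathrm{OPT}$. Thus $U=\lceil48(\theta+1)/\varepsilon\rceil$ suffices in the Buffer Problem.

If an optimal flow is supplied at every instant, then $\mathbb EN(T)\ge\kappa\int_0^T\mathrm{OPT}(\tau)\,d\tau-S$. The term $S$ is paid once, however many changes occur. Negative excess has no cost, so feasible assignments that are relaxed flows in the sense of [7] need no repair.

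### 5.2 Local Computation of the Rates

Theorem 2 tolerates imbalance, so a standard iterative method can supply the rates while tasks are running. Write the problem defining $\mathrm{OPT}$ as $\max\{p^Tx:Ax\le h,\ x\ge0\}$. Express each conservation equation by two inequalities, and omit zero rows. In rounds of fixed duration, compute
$$x'_e=\left(x_e+\frac{(p-A^Ty)_e}{2\sum_k|A_{ke}|}\right)^+,\qquad y'_k=\left(y_k+\frac{(A(2x'-x)-h)_k}{2\sum_e|A_{ke}|}\right)^+.$$
Each row involves only resources incident to one node, so the iteration is local. For a linear program with a finite optimum, it converges from every starting point to an optimal primal-dual pair [14, Theorem 1 and Lemma 2].

To obtain a feasible $f$, let each violated capacity row $k$ propose the factor $h_k/(Ax)_k$. Multiply $x_e$ by the smallest factor proposed by a row containing $e$, if there is one.

**Corollary 1.** *Suppose that the parameters, including the overlap costs, change finitely often and independently of the random execution. With these rates, BP satisfies $\liminf_{T\to\infty}\mathbb EN(T)/T\ge\kappa\,\mathrm{OPT}$ for the final parameters. After initialization, all messages are between neighbors, and no node needs to know $|V|$.*

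**Proof.** After the last change, $x$ converges to an optimal flow. The factor of a capacity row with $h_k>0$ tends to one. If $h_k=0$, every variable in that row tends to zero. Hence $f$ has the same limit as $x$, and the integrand in Theorem 2 tends to $\mathrm{OPT}$. □

## 6 LIMITS OF FINITE BUFFERS

### 6.1 A Bound for All Protocols

Consider a root joined to one worker. The link and the worker's processor have capacity one, the root does not compute, and no other constraint binds. Then $\mathrm{OPT}=1$.

**Theorem 3.** *On this system, every protocol has long-run throughput at most $1-1/(U+1)$ in the Memoryless Model. For $2\le\theta\le U$, there is an attempt law for which every protocol has long-run throughput at most $1-\theta/(131(U+2))$.*

**Proof.** In the Memoryless Model, running below capacity amounts to ignoring some events of a rate-one Poisson process. By induction on the events, using every possible event maximizes the cumulative numbers of transfers and completions. The buffer content is then a birth-death chain with uniform stationary law on $\{0,\dots,U\}$. This gives the first bound.

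For the second, let all attempts succeed. Let $Z=\theta$ with probability $1/(2\theta-1)$, and let $Z=1/2$ otherwise. The mean is one, and the variance is $v=(\theta-1)/2\ge\theta/4$. Put $B=U+2$ and $k=\lceil32B^2/v\rceil$.

Divide the execution into blocks of $k+B$ completions. At most $B$ tasks are stored outside the root, so each resource starts and finishes at least $k$ attempts within a block. Let $W$ and $W'$ be the total sizes of the first $k$ such attempts on the two resources. The block lasts at least $\max(W,W')$. Sizes are not known in advance, so these sums are independent and identically distributed across resources and blocks.

For $X=W-W'$, we have $\mathbb EX^2=2kv\ge64B^2\ge\theta^2$ and
$$\mathbb EX^4\le3(2kv)^2+2kv\theta^2\le4(2kv)^2.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge4B$. Hence $\mathbb E\max(W,W')\ge k+2B$. By the law of large numbers, the throughput is at most $1-B/(k+2B)$. Finally, $k+2B\le131B^2/\theta$. □

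For small $\varepsilon$, the answer to the Buffer Problem is therefore $\Theta(1/\varepsilon)$ in the Memoryless Model and $\Theta(\theta/\varepsilon)$ in the Attempt Model with $\theta\ge2$.

### 6.2 The Threshold Rule

Given a flow $f$, the *threshold rule* runs resource $(u,v)$ at rate $f_{uv}$ whenever $u$ has a task and $v$ has room. Every event moves a task. This is the memoryless counterpart of the forwarding rule in [7, Section 6].

We delete nodes that carry no flow. For acyclic $f$, the empty state is then reachable from every state, so the stationary law is unique.

**Theorem 4.** *Consider the threshold rule in the Memoryless Model.*

*(a) For $U=1$ and every feasible acyclic flow $f$, the stationary throughput is at least $|f|/4$.*

*(b) For every $U\ge2$ and $\varepsilon>0$, there is an acyclic system without overlap costs, with a unique optimal flow, on which the rule applied to that flow has stationary throughput below $\varepsilon\,\mathrm{OPT}$.*

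The proof is given in Appendix B. For $U\ge2$, adjacent buffers become slightly correlated. We amplify this effect until one node is almost always empty, although its assigned rates balance. Such a node draws tasks from one route into another. Enough of them force two parallel routes to share the capacity of one, and the construction can be nested.

## 7 DISCUSSION

The dependence on topology suspected in [7] is real for the memoryless threshold rule, and it can be removed by changing the rule. On the systems of Theorem 4(b), BP attains $1-O(1/U)$ of the optimum with the same buffers.

These results do not predict the numerical values observed in [7]. The constant 48 is not optimized, and the guarantee is weak at $U=5$. The systems of Theorem 4(b) come from a limiting argument, and we have no useful bound on their size. Theorem 2 concerns expected throughput. It does not cover correlated service times, delayed control messages, or rates chosen in response to the buffer contents.

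Two questions remain. One is the best constant in the Buffer Problem. The other is whether every monotone rule based on the two adjacent occupancies must have a product form in order to retain a positive fraction of the flow on all networks.

## APPENDIX A

This appendix proves Theorem 2.

The *control state* consists of the counters and, in the Attempt Model, the size, outcome, and age $(Z_e,\sigma_e,z_e)$ of each current attempt. Its evolution does not depend on the positions of the tasks. Let $\Pi$ be the product law in which each counter has law $\mu$ and each attempt has law
$$\frac1{q_e}\,P_e(dZ,d\sigma)\,\mathbf 1\{0\le z<Z\}\,dz.\tag{8}$$
Initialization is rejection sampling from (8), so the control state starts with law $\Pi$. This law does not depend on $f$.

**Lemma 1.** *The control state has law $\Pi$ at every time. For every real or fictitious resource $e$, the expected number of commits by time $T$ is $\kappa\int_0^Tf_e(\tau)\,d\tau$.*

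**Proof.** It suffices to treat an interval $[0,T]$ on which $f$ is constant, since successive intervals can be concatenated.

In the Memoryless Model, the counters form a finite Markov chain. By (2), the net probability flow into a state $\eta$ under $\Pi$ is $-\kappa\Pi(\eta)\sum_ef_e\Delta_e$. This vanishes by (7). The mean commit rate is $\kappa f_e\sum J=\kappa f_e$.

For the Attempt Model, we proceed in three steps.

*Step 1: Motion between attempt endings.* The counters, sizes, and outcomes are fixed. The ages move in the box $\prod_e[0,Z_e)$ along an affine vector field with nonnegative components $\kappa f_e\rho(i,j,z_e)$. Since $\partial\rho/\partial z=\Delta_e$, equation (7) says that this field has zero divergence. The density of $\Pi$ is constant on each box.

Let $M^{in}$ and $M^{out}$ be the flux measures through the faces $z_e=0$ and $z_e=Z_e$, respectively. Each is the density of $\Pi$ on the face multiplied by the normal speed. A trajectory traced backward reaches either time zero or an entrance face. Preservation of volume therefore gives the following fact.

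> (L) Release mass according to $\Pi$ at time zero and according to $M^{in}\otimes d\tau$ afterward, and let it follow the field until it exits. Then the exits have measure $M^{out}\otimes d\tau$, and the mass inside at any time has measure $\Pi$.

*Step 2: An attempt ending maps $M^{out}$ to $M^{in}$.* Fix $e$. An ending at $e$ changes only its attempt and its two counters. We omit the other coordinates and the common factor $\kappa f_e$.

By (8) and $\mathbb EZ=q_e$, the exit flux at counters $(i,j)$ is
$$\frac{\mu_i\mu_j}{q_e}\,\mathbb E\rho(i,j,Z)=\mu_i\mu_j\left(\frac{\rho(i,j,0)}{q_e}+g_i-g_j\right).$$
The committed part of this flux is
$$\frac{\mu_i\mu_j}{q_e}\,b(i,j)\Pr(\text{success})=J(i,j).$$
After the ending, the flux at $(i,j)$ is consequently
$$\mu_i\mu_j\left(\frac{\rho(i,j,0)}{q_e}+g_i-g_j\right)-J(i,j)+J(i+1,j-1)=\frac{\mu_i\mu_j\,\rho(i,j,0)}{q_e},$$
by (2). The new attempt is independent with law $P_e$. The result is exactly $M^{in}$ on this face.

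*Step 3: The actual process.* Let $\nu_n$ be the expected counting measure of the times and resulting states of the first $n$ endings in $[0,T]$. We show by induction that $\nu_n\le M^{in}\otimes d\tau$, starting from $\nu_0=0$.

The first $n+1$ exits are those of the mass released according to $\Pi$ and $\nu_n$. By (L), their measure is at most $M^{out}\otimes d\tau$. In particular, simultaneous endings have probability zero. Step 2 now gives the bound for $\nu_{n+1}$.

Attempt sizes at each resource are positive and identically distributed, and running rates are bounded. Thus only finitely many attempts end by time $T$, almost surely. By (L), the law of the state at any time is at most $\Pi$. Both are probability measures, so they are equal.

It follows that mass released according to $M^{in}\otimes d\tau-\lim_n\nu_n$ contributes nothing at any rational time. Every released trajectory stays in its box for a positive time, so this difference is zero. The exits thus have intensity $M^{out}\otimes d\tau$. By Step 2, commits of $e$ have intensity $\kappa f_e\sum J=\kappa f_e$. □

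**Lemma 2.** *Let $C_s$ count the commits of real resources leaving the root by time $T$, and let $C_d$ count the commits of drains. In every execution, $N(T)\ge C_s-C_d-S$.*

**Proof.** Give the buffer of $u$ the *nominal content* $\eta_u$, and give each slot the nominal content one between commits. A move lowers the nominal content of its origin and raises that of its destination. By (1) and the order of the two moves, nominal contents stay between zero and the physical capacities. Define
$$\Phi=\sum_{\text{buffers and slots}}(\text{number of tasks}-\text{nominal content})^+.$$
Initially $\Phi=0$. There are three kinds of move.

1. A move that carries a task leaves $\Phi$ unchanged.
2. Suppose that the destination is full. Its number of tasks exceeds its nominal content before the move, so its term falls by one. The origin's term rises by at most one.
3. Suppose that the origin is empty and the destination has room. The origin's term remains zero, and the destination's term does not rise.

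Thus no move increases $\Phi$. The root is never empty and has no term in $\Phi$, so a move from the root that carries no task lowers $\Phi$ by one. A spring cannot increase $\Phi$, and a drain commit increases it by at most one.

At most $C_d$ moves from the root therefore carry no task. At least $C_s-C_d$ tasks leave the root, and at most $S$ of them remain uncompleted. □

**Proof of Theorem 2.** Take expectations in Lemma 2 and apply Lemma 1. □

## APPENDIX B

This appendix proves Theorem 4.

We use the standard monotone coupling [12]. If two copies of the threshold rule share their Poisson events, a coordinatewise order between their buffer contents is preserved. The order also survives extra arrivals in the larger copy and extra departures in the smaller one.

**Proof of Theorem 4(a).** The root's processor runs separately at its full assigned rate, so we may omit it. For $U=1$, we have $\kappa=1/4$, $b(1,0)=4$, and $b(*,0)=b(1,*)=2$. The counters of BP therefore follow the threshold rule with the rates out of $s$ and into $t$ halved. By Lemma 1, this chain has throughput $|f|/4$.

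Restoring the rates out of $s$ increases the contents, and hence the rate of completions. Restoring the rates into $t$ then decreases the contents, and hence increases the rate at which tasks leave $s$. In stationarity, both rates equal the throughput. □

From now on, $U\ge2$. We first describe a limiting form of the system.

A *pattern* is an acyclic network with a source, a sink, and a positive flow $f$. Some vertex-disjoint edges between internal nodes are declared *rigid*, and no other edge is parallel to a rigid one. A *cell* is either a rigid edge together with its ends or an internal node on no rigid edge.

Assign to each cell a probability law for its buffer contents. Let $a_u$ be the probability that $u$ has a task, and let $r_u$ be the probability that it has room. The *boundary values* $a_s,r_t\in[0,1]$ are prescribed. The laws form an *equilibrium* if each is stationary for the following dynamics of its cell.

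- A nonrigid edge $(u,v)$ adds tasks to $v$ at rate $f_{uv}a_u$ while $v$ has room. It removes tasks from $u$ at rate $f_{uv}r_v$ while $u$ has a task.
- A rigid edge moves tasks by the threshold rule.

The *current* on a nonrigid edge is $f_{uv}a_ur_v$. On a rigid edge, it is the stationary transfer rate. Currents are conserved at internal nodes. If the flow through $u$ is one, the current through $u$ is at most $\min(a_u,r_u)$. The equilibrium equations are continuous in the laws, rates, and boundary values.

The *efficiency* $\gamma(H)$ of a pattern $H$ is the supremum of its total current divided by $|f|$, over all boundary values and equilibria.

**Lemma 3.** *For every pattern $H$ and $\varepsilon>0$, there is an acyclic system with a unique optimal flow on which the threshold rule has throughput below $(\gamma(H)+\varepsilon)\mathrm{OPT}$.*

**Proof.** Make $n$ copies of each cell. Replace each nonrigid internal edge $e$ by all $n^2$ edges between the copies of its ends, each of rate $f_e/n$. Replace each edge incident to a terminal by $n$ edges of rate $f_e$. Merge parallel edges.

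Use these rates as capacities, with nonbinding interface limits and no overlap costs. They form an optimal flow of value $n|f|$. It is unique, because subtracting another optimal flow leaves a nonnegative circulation in an acyclic graph.

The empirical distributions of the cell states form a density-dependent Markov chain with polynomial rates. Kurtz's theorem [10] states that such a chain, with convergent initial states, converges in probability on bounded time intervals to the solution of its drift equation. Here the rest points of that equation are exactly the equilibria with $a_s=r_t=1$.

Start with all buffers full. By monotone coupling, the law at time $\tau$ decreases stochastically in $\tau$ and dominates the stationary law. In the limiting solution, the probability of every increasing set of cell states is therefore nonincreasing. The solution thus converges, and its limit is a rest point.

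The completion rate is an increasing function of the contents. Hence the stationary throughput is at most the expected completion rate at time $\tau$. Divide by $n$, let $n\to\infty$, and then let $\tau\to\infty$. The upper limit of the throughput divided by $n$ is at most $\gamma(H)|f|$. □

For $R>0$, let $\lambda^R$ be the law on $\{0,\dots,U\}$ proportional to $R^i$. Put $a(R)=1-\lambda^R_0$ and $r(R)=1-\lambda^R_U$. The first function is strictly increasing, the second is strictly decreasing, and $a(R)/r(R)=R$.

We say that a cell is *driven by* $(a,r)$ if the tails of all its incoming edges have $a_u=a$ and the heads of all its outgoing edges have $r_v=r$. A single node driven by $(a,r)$, with $a,r>0$, has law $\lambda^{a/r}$.

Let $Q_\delta$ be the cell with a rigid edge $(x,y)$ of rate $\delta$ and the following external rates. Node $x$ has input $1+\delta$ and output $1$. Node $y$ has input $1$ and output $1+\delta$.

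**Lemma 4.** *For every $R>0$, there is $\delta>0$ such that $Q_\delta$, driven by $(a(R),r(R))$, satisfies $a_y/r_y<R$.*

**Proof.** Write $a=a(R)$ and $r=r(R)$, and let $X,Y$ be the two contents. The generator is $L_0+\delta L_1$. Under $L_0$, the contents are independent birth-death chains with rates $a$ and $r$. Their stationary law is $\pi_0=\lambda^R\otimes\lambda^R$. The operator $L_1$ adds a task at $x$ at rate $a$, transfers one at rate $1$, and removes one from $y$ at rate $r$.

Define the centered functions $A(i)=\mathbf 1\{i>0\}-a$ and $B(i)=\mathbf 1\{i<U\}-r$. Using $a=Rr$, the three kinds of transition give
$$\begin{aligned}\frac{\pi_0L_1}{\pi_0}&=\big(r\mathbf 1_{X>0}-a\mathbf 1_{X<U}\big)+\big(\mathbf 1_{X<U,\,Y>0}-\mathbf 1_{X>0,\,Y<U}\big)+\big(a\mathbf 1_{Y<U}-r\mathbf 1_{Y>0}\big)\\&=B(X)A(Y)-A(X)B(Y).\end{aligned}$$
The chain is finite and irreducible, so its stationary law is
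$$\pi_\delta=\pi_0+\delta\int_0^\infty\pi_0L_1e^{\tau L_0}\,d\tau+O(\delta^2).$$
Let $P_\tau$ be the semigroup of one birth-death chain. It is self-adjoint and positive definite on $L^2(\lambda^R)$. Integrating $A(X)(B(Y)+r)$ against $\pi_\delta$ gives
$$\Pr(X>0,Y<U)-a\,r_y=\delta\int_0^\infty\Big(\langle A,P_\tau B\rangle^2-\langle A,P_\tau A\rangle\langle B,P_\tau B\rangle\Big)d\tau+O(\delta^2).$$
Since $U\ge2$, the functions $A$ and $B$ are linearly independent. The Cauchy–Schwarz inequality makes the integrand strictly negative. Thus $\Pr(X>0,Y<U)<a\,r_y$ for small $\delta>0$. Conservation at $y$ now yields
$$(1+\delta)\,r\,a_y=a\,r_y+\delta\Pr(X>0,Y<U)<(1+\delta)\,a\,r_y.\qquad\square$$

**Lemma 5.** *For every $\zeta\in(0,1)$, there is a pattern $D$ with an internal node $w$ such that $a_w<\zeta/4$ and $r_w>3/4$ in every equilibrium whose boundary values are both at least $\zeta$.*

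**Proof.** Call $(a,r)\in(0,1)^2$ *attainable* if some pattern has a node $w$ with $a_w<a$ and $r_w>r$ in all such equilibria. We first establish a closure property.

> (C) Let $(a,r)$ be attainable. Suppose that a node of a cell $Q$ has values $(a',r')$ when $Q$ is driven by $(a,r)$. Then every $(a'',r'')\in(0,1)^2$ with $a''>a'$ and $r''<r'$ is attainable.

Place two copies of a pattern attaining $(a,r)$ in parallel, with distinguished nodes $w_1$ and $w_2$. Add a flow of value $\xi$ from the source to $w_1$, through a scaled copy of $Q$ to $w_2$, and on to the sink. The result is an acyclic pattern.

For small $\xi>0$, every equilibrium with boundary values at least $\zeta$ still has $a_{w_1}<a$ and $r_{w_2}>r$. Otherwise, a convergent sequence of counterexamples with $\xi\to0$ would give an equilibrium of the original pattern violating one of these inequalities.

Scaling all rates of $Q$ does not change its stationary law. By monotone coupling, its contents are stochastically at most those obtained when it is driven by $(a,r)$. This proves (C).

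Call $R$ *good* if $(a(R),r(R))$ is attainable. A single node shows that every $R>1/\zeta$ is good. Any number larger than a good number is also good. Suppose that the infimum $R_0$ of the good numbers is positive, and choose $\delta$ from Lemma 4 for $R_0$.

By continuity, $Q_\delta$ has $a_y/r_y<R_0$ when driven by $(a(R),r(R))$ for some good $R$ slightly above $R_0$. By (C), some pair with $a''/r''<R_0$ is attainable. Applying (C) to a single node shows that every $R>a''/r''$ is good. This contradicts the choice of $R_0$.

Hence all $R>0$ are good. The lemma follows because $a(R)\to0$ and $r(R)\to1$ as $R\to0$. □

**Lemma 6.** *For every pattern $H$ and $\zeta\in(0,1/2)$, there is a pattern $H'$ with $\gamma(H')\le\gamma(H)/2+\zeta$.*

**Proof.** Take $D$ and $w$ from Lemma 5, and scale both $D$ and $H$ to value one. A *stage* has an upper route from $u$ to $u'$ and a lower route from $v$ to $v'$. It consists of

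- a copy of $D$ from $u$ to $u'$;
- an edge $(v,v')$ of rate $1-\xi$;
- edges $(v,w)$ and $(w,v')$, each of rate $\xi$.

By the compactness argument used for (C), we can fix $\xi\in(0,\zeta)$ with the following property. Whenever $a_u,r_{u'}\ge\zeta$, we have $a_w<\zeta/4$ and $r_w>3/4$, whatever the values of $a_v$ and $r_{v'}$.

Join $n>1/(\xi\zeta)$ stages in series. On each route, place a copy of $H$ before every stage. Both routes start at the source and end with unit edges to the sink. This defines a pattern $H'$ of value two.

Suppose that some equilibrium has total current $I>\gamma(H)+2\zeta$. At the entrance of any stage, the currents on the two routes sum to $I$. Each has just passed through a copy of $H$ and is at most $\gamma(H)$. Both therefore exceed $2\zeta$, and so $a_u,a_v>2\zeta$.

At most $\xi$ can leave the upper route within the stage. The current through $u'$ thus exceeds $\zeta$, which gives $r_{u'}>\zeta$. The net current from the lower route to the upper route is consequently
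$$\xi\,(a_vr_w-a_wr_{v'})>\xi\left(\frac{3\zeta}2-\frac\zeta4\right)>\xi\zeta.$$
The lower current starts at no more than one and loses more than $\xi\zeta$ at each stage. It would become negative, which is impossible. Hence $I\le\gamma(H)+2\zeta$. □

**Proof of Theorem 4(b).** Start with a single edge and apply Lemma 6 $k$ times. The resulting pattern has efficiency at most $2^{-k}+2\zeta$. Choose $k$ and $\zeta$ to make this less than $\varepsilon/2$, and apply Lemma 3 with $\varepsilon/2$. □
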